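# A short proof of the second-order subdifferential chain rule for inner mappings with surjective derivative

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short self-contained proof of Mordukhovich's chain rule for the normal and mixed second-order subdifferentials of $\psi\circ h$ in Banach spaces. Here $\psi$ is any extended-real-valued function, $h$ is $C^1$, and at the reference point $\nabla h$ is strictly differentiable and has a surjective value. The mixed rule is an equality. The normal rule is an inclusion, which becomes an equality if the kernel of the derivative is complemented. Everything follows from one identity for coderivatives along a fixed sequence of arguments, applied first to an epigraph and then to a subdifferential.

**Keywords:** variational analysis, second-order subdifferentials, coderivatives, chain rules, Banach spaces.

## 1. Introduction

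A nonsmooth function can be differentiated twice by taking a coderivative of its subgradient mapping. This construction of Mordukhovich (1992) characterizes, for instance, tilt-stable minimizers; see Poliquin and Rockafellar (1998). Its use in constrained problems depends on chain rules, the basic one being that for an inner mapping with surjective derivative.

In finite dimensions this rule goes back to Mordukhovich and Outrata (2001); see also Mordukhovich and Rockafellar (2012). Its Banach space form is Theorem 4.1 of Mordukhovich (2002), the first of the main results of that paper. The proof given there invokes a formula for normals to inverse images, whose proof is deferred to another paper, and a coderivative chain rule of Mordukhovich and Shao (1996). For the equality it also needs an inverse function theorem and a reduction to invertible derivatives.

Complete proofs, with sharper equality statements, appear in Mordukhovich and Wang (2004) and in Theorem 1.127 of Mordukhovich (2006). These are the closest works known to us. They pass through quantitative estimates for $\varepsilon$-normals, the inverse image formula, first-order chain rules, and a further special chain rule for coderivatives. Clason and Valkonen (2026) treat products of operator-valued and set-valued mappings, as we do below, but their second-order rule (Corollary 23.17) assumes a smooth family of right inverses.

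We prove the theorem, including the sharper equality statements, from a single lemma. The simplification comes from fixing the *sequence* of coderivative arguments instead of its limit. The chain rule is then an exact identity, obtained by comparing increments on two graphs, and it covers the first-order and second-order rules and both kinds of coderivatives at once. No earlier result of generalized differential calculus, inverse function theorem, or reduction to a special case is needed.

Two devices are borrowed from the works of 2004 and 2006 just cited: combining the Lyusternik–Graves theorem with a Hahn–Banach extension from the kernel of the derivative, and lifting weak\* convergent sequences to obtain equality. We do not treat the other chain rules of Mordukhovich (2002), Theorems 4.2 and 4.5, which have different hypotheses.

Section 2 contains the definitions and classical tools, Section 3 the lemma, and Section 4 the theorem. All spaces are real Banach spaces, and products carry the sum norm. We write $\mathcal L(V,Y)$ for the space of bounded linear operators, and call $T$ *bounded below* if $\|Tv\|\ge c\|v\|$ for some $c>0$ and all $v$.

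## 2. Basic definitions and preliminaries

For $a\in\Omega\subset E$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$
\widehat N_\varepsilon(a;\Omega):=\Big\{p\in E^*\ \Big|\ \limsup_{a'\to a,\ a'\in\Omega}\frac{\langle p,a'-a\rangle}{\|a'-a\|}\le\varepsilon\Big\}.
$$

We call a sequence $p_k$ *asymptotically normal* to $\Omega$ at the points $a_k\in\Omega$ if $p_k\in\widehat N_{\varepsilon_k}(a_k;\Omega)$ for some $\varepsilon_k\to0$. Finitely many terms are irrelevant to this property.

**DEFINITION 2.1** *Let $F:Z\rightrightarrows V$, let $(\bar z,\bar v)\in\operatorname{gph}F$, and let $(w_k)$ be a sequence in $V^*$. The **coderivative along** $(w_k)$, denoted by $D^*F(\bar z,\bar v)[w_k]$, is the set of weak\* limits of sequences $z_k^*\in Z^*$ such that $(z_k^*,-w_k)$ is asymptotically normal to $\operatorname{gph}F$ at some points $(z_k,v_k)\to(\bar z,\bar v)$.*

Passing to a subsequence of $(w_k)$ can only enlarge this set. In this notation the usual definitions of the *normal* and *mixed coderivatives* read

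$$
\begin{aligned}
D_N^*F(\bar z,\bar v)(w)&=\bigcup_{w_k\xrightarrow{w^*}w}D^*F(\bar z,\bar v)[w_k],\\
D_M^*F(\bar z,\bar v)(w)&=\bigcup_{\|w_k-w\|\to0}D^*F(\bar z,\bar v)[w_k].
\end{aligned}\tag{2.1}
$$

For $\varphi:X\to\overline{\mathbb R}$ put $E_\varphi(x):=\{\mu\in\mathbb R\mid\mu\ge\varphi(x)\}$. The *basic subdifferential* is $\partial\varphi(x):=D_N^*E_\varphi(x,\varphi(x))(1)$ if $\varphi(x)$ is finite, and is empty otherwise. For $\bar y\in\partial\varphi(\bar x)$, the *normal* and *mixed second-order subdifferentials* are the mappings from $X^{**}$ to subsets of $X^*$ given by

$$
\partial_N^2\varphi(\bar x,\bar y):=(D_N^*\partial\varphi)(\bar x,\bar y),\qquad
\partial_M^2\varphi(\bar x,\bar y):=(D_M^*\partial\varphi)(\bar x,\bar y).
$$

Our estimates involve an error $r$ and a size $\rho\ge0$, both depending on an index $k$ and on a variable point. We write $r\le o(\rho)$ if, for every $\eta>0$ and all sufficiently large $k$, there is $\delta=\delta(\eta,k)>0$ such that $r\le\eta\rho$ whenever $\rho\le\delta$. For vectors, $r=o(\rho)$ means $\|r\|\le o(\rho)$. Thus $\rho\to0$ first, and $k\to\infty$ afterwards.

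Such errors can be added and multiplied by bounded sequences of operators. Also, $\rho$ can be replaced by $\rho'$ if $\rho\le K\rho'$ for small $\rho'$, with $K$ independent of $k$. Asymptotic normality says precisely that

$$
\langle p_k,a-a_k\rangle\le o(\|a-a_k\|),\qquad a\in\Omega .
$$

If $f$ is strictly differentiable at $\bar a$ and $a_k\to\bar a$, then by definition

$$
f(a)-f(a_k)=\nabla f(\bar a)(a-a_k)+o(\|a-a_k\|).
$$

We use the Hahn–Banach theorem, the boundedness of weak\* convergent sequences, and the following textbook facts about a surjective $A\in\mathcal L(X,Z)$; see Rudin (1991), Chapters 2–4.

**(a)** There is $\kappa>0$ such that every $\zeta\in Z$ equals $A\xi$ for some $\xi$ with $\|\xi\|\le\kappa\|\zeta\|$.

**(b)** Every element of $X^*$ vanishing on $\ker A$ equals $A^*z^*$ for some $z^*\in Z^*$.

**(c)** $A^*$ is bounded below, and this property characterizes surjectivity. Hence $A^{**}$ and all operators near $A$ are surjective.

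The only nonlinear tool is the theorem of Lyusternik (1934) and Graves (1950), which we recall with its classical proof.

**PROPOSITION 2.2** *Let $h:X\to Z$ be strictly differentiable at $\bar x$ with surjective derivative $A$, and take $\kappa$ from* (a). *For every $(x_0,z)$ near $(\bar x,h(\bar x))$ there is $x$ with $h(x)=z$ and $\|x-x_0\|\le2\kappa\|z-h(x_0)\|$.*

*Proof.* On some closed ball around $\bar x$, the mapping $h-A$ has Lipschitz constant $1/(2\kappa)$. Put $x_{n+1}:=x_n+\xi_n$, where $A\xi_n=z-h(x_n)$ and $\|\xi_n\|\le\kappa\|z-h(x_n)\|$. While the iterates stay in the ball, each step at least halves $\|z-h(x_n)\|$, so the total length of the steps is at most $2\kappa\|z-h(x_0)\|$. For $(x_0,z)$ near $(\bar x,h(\bar x))$ the iterates therefore never leave the ball, and they converge to the required point. ∎

## 3. A chain rule along sequences

Consider a mapping of the form

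$$
G(x):=\{B(x)v\mid v\in F(h(x))\},
$$

where $h:X\to Z$, $B:X\to\mathcal L(V,Y)$, and $F:Z\rightrightarrows V$ is arbitrary.

**LEMMA 3.1** *Let $h$ and $B$ be strictly differentiable at $\bar x$, with $A:=\nabla h(\bar x)$ surjective and $\bar B:=B(\bar x)$ bounded below. Let $\bar z:=h(\bar x)$, $\bar v\in F(\bar z)$, and $\bar y:=\bar B\bar v$, and let $C$ be the derivative of $x\mapsto B(x)\bar v$ at $\bar x$. Then, for every sequence $u_k\xrightarrow{w^*}u$ in $Y^*$,*

$$
D^*G(\bar x,\bar y)[u_k]=C^*u+A^*D^*F(\bar z,\bar v)[\bar B^*u_k].\tag{3.1}
$$

*Proof.* Near $\bar x$, both $h$ and $B$ are Lipschitz continuous and $B(x)$ is uniformly bounded below. Hence the identity

$$
B(x')v'-B(x)v=B(x')(v'-v)+\big(B(x')-B(x)\big)v,\tag{3.2}
$$

taken with $(x,v)=(\bar x,\bar v)$, shows that the sequences in $\operatorname{gph}G$ tending to $(\bar x,\bar y)$ are exactly the sequences $(x_k,y_k)$ with

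$$
y_k=B(x_k)v_k,\qquad v_k\in F(z_k),\qquad z_k=h(x_k),\qquad (x_k,v_k)\to(\bar x,\bar v).
$$

By Proposition 2.2, every sequence $(z_k,v_k)\to(\bar z,\bar v)$ in $\operatorname{gph}F$ arises in this way for large $k$. Fix such sequences, and put $w_k:=\bar B^*u_k$.

For $x$ near $\bar x$ and $v\in F(h(x))$, write

$$
\Delta x:=x-x_k,\quad \Delta v:=v-v_k,\quad \Delta z:=h(x)-z_k,\quad \Delta y:=B(x)v-y_k,
$$

and $\rho:=\|\Delta x\|+\|\Delta v\|$. By (3.2), now based at $(x_k,v_k)$, the sizes $\rho$ and $\|\Delta x\|+\|\Delta y\|$ are bounded by constant multiples of each other. Strict differentiability and (3.2) also give

$$
\Delta z=A\Delta x+o(\rho),\qquad \Delta y=C\Delta x+\bar B\Delta v+o(\rho).\tag{3.3}
$$

Since $(u_k)$ is bounded, a sequence $(C^*u_k+p_k,-u_k)$ is therefore asymptotically normal to $\operatorname{gph}G$ at $(x_k,y_k)$ if and only if

$$
\langle p_k,\Delta x\rangle-\langle w_k,\Delta v\rangle\le o(\rho),\qquad v\in F(h(x)).\tag{3.4}
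$$

As $C^*u_k\xrightarrow{w^*}C^*u$, it remains to compare (3.4) with asymptotic normality to $\operatorname{gph}F$ at $(z_k,v_k)$, that is, with

$$
\langle z_k^*,z-z_k\rangle-\langle w_k,v-v_k\rangle\le o(\|z-z_k\|+\|v-v_k\|),\qquad v\in F(z).\tag{3.5}
$$

Suppose that $z_k^*\xrightarrow{w^*}z^*$ satisfies (3.5). Taking $z=h(x)$ and using (3.3), we see that $p_k:=A^*z_k^*$ satisfies (3.4). Its weak\* limit is $A^*z^*$, which proves "$\supset$" in (3.1).

Conversely, suppose that $p_k\xrightarrow{w^*}p$ satisfies (3.4). For large $k$ and small $\xi\in X$, Proposition 2.2 with $x_0=x_k+\xi$ gives a point $x$ such that

$$
h(x)=z_k+A\xi,\qquad \|\Delta x-\xi\|\le2\kappa\|h(x_k+\xi)-h(x_k)-A\xi\|=o(\|\xi\|).
$$

Substituting this point into (3.4), and using the boundedness of $(p_k)$, we obtain

$$
\langle p_k,\xi\rangle-\langle w_k,v-v_k\rangle\le o(\|\xi\|+\|v-v_k\|),\qquad v\in F(z_k+A\xi).\tag{3.6}
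$$

With $\xi\in\ker A$ and $v=v_k$, this says that the restrictions of $p_k$ to $\ker A$ tend to zero in norm. Extend these restrictions to $q_k\in X^*$ with $\|q_k\|\to0$. By (b) we have $p_k-q_k=A^*z_k^*$ for some $z_k^*\in Z^*$, and (3.6) remains true with $A^*z_k^*$ in place of $p_k$. Given $z$, choose $\xi$ there with $A\xi=z-z_k$ and $\|\xi\|\le\kappa\|z-z_k\|$. The result is (3.5).

Finally, $A^*z_k^*\xrightarrow{w^*}p$. So $p$ vanishes on $\ker A$, whence $p=A^*z^*$ for some $z^*$, and $\langle z_k^*,A\xi\rangle\to\langle z^*,A\xi\rangle$ for all $\xi$. Since $A$ is surjective, $z_k^*\xrightarrow{w^*}z^*$. This proves "$\subset$". ∎

## 4. Second-order chain rules

We now apply Lemma 3.1 twice.

**THEOREM 4.1** *Let $X$ and $Z$ be Banach spaces, let $h:X\to Z$ and $\psi:Z\to\overline{\mathbb R}$, and let $\varphi:=\psi\circ h$ be finite at $\bar x$. Suppose that $h$ is $C^1$ around $\bar x$, that $\nabla h$ is strictly differentiable at $\bar x$, and that $A:=\nabla h(\bar x)$ is surjective. Put $\bar z:=h(\bar x)$.*

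*Then each $\bar y\in\partial\varphi(\bar x)$ equals $A^*\bar v$ for a unique $\bar v\in\partial\psi(\bar z)$, and for all $u\in X^{**}$,*

$$
\partial_M^2\varphi(\bar x,\bar y)(u)=\nabla^2\langle\bar v,h\rangle(\bar x)^*u+A^*\partial_M^2\psi(\bar z,\bar v)(A^{**}u),\tag{4.1}
$$

$$
\partial_N^2\varphi(\bar x,\bar y)(u)\subset\nabla^2\langle\bar v,h\rangle(\bar x)^*u+A^*\partial_N^2\psi(\bar z,\bar v)(A^{**}u).\tag{4.2}
$$

*In particular, the right-hand side of* (4.2) *contains both second-order subdifferentials of $\varphi$. Equality holds in* (4.2) *if $\ker A$ is complemented in $X$ or, more generally, under the following condition:*

**(L)** *Every weak\* null sequence in $Z^{**}$ has a subsequence that is the image under $A^{**}$ of a weak\* null sequence in $X^{**}$.*

*Proof.* At each $x$ near $\bar x$, the $C^1$ mapping $h$ is strictly differentiable, and $\nabla h(x)$ is surjective by (c). If $\varphi(x)$ is finite, apply Lemma 3.1 at $x$ with $F=E_\psi$, $V=Y=\mathbb R$, and $B\equiv1$, so that $G=E_\varphi$ and $C=0$. The union over all real sequences $u_k\to1$ gives

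$$
\partial\varphi(x)=\nabla h(x)^*\partial\psi(h(x)).\tag{4.3}
$$

If $\varphi(x)$ is infinite, both sides are empty. This yields $\bar v$, which is unique because $A^*$ is injective.

By (4.3), near $\bar x$ the mapping $\partial\varphi$ is itself of the form $G$, with $F=\partial\psi$, $V=Z^*$, $Y=X^*$, and $B(x)=\nabla h(x)^*$. This $B$ is strictly differentiable at $\bar x$, since taking adjoints is a linear isometry. Moreover, $\bar B=A^*$ is bounded below and $C=\nabla^2\langle\bar v,h\rangle(\bar x)$. Lemma 3.1 now gives

$$
(D^*\partial\varphi)(\bar x,\bar y)[u_k]=C^*u+A^*(D^*\partial\psi)(\bar z,\bar v)[A^{**}u_k]\quad\text{whenever }u_k\xrightarrow{w^*}u.\tag{4.4}
$$

The operator $A^{**}$ preserves both norm and weak\* convergence. Taking the unions (2.1) thus proves "$\subset$" in (4.1) and (4.2). The assertion following (4.2) holds because $\partial_M^2\varphi\subset\partial_N^2\varphi$.

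For the reverse inclusions, let $w_k$ converge to $A^{**}u$ in norm or weak\*, respectively. By (4.4), it suffices to write $w_k=A^{**}u_k$ along a subsequence, with $u_k$ converging to $u$ in the same sense. For norm convergence, apply (a) to the surjection $A^{**}$ and the vectors $w_k-A^{**}u$. For weak\* convergence, apply (L) to the same vectors.

Finally, if $\ker A$ has a closed complement $L$, then $R:=(A|_L)^{-1}$ is a bounded right inverse of $A$. Hence $R^{**}$ is a weak\* continuous right inverse of $A^{**}$, and (L) holds. ∎

**REMARK 4.2** Since $A^*$ identifies $Z^*$ with a subspace of $X^*$, and $A^{**}$ is then the restriction map, condition (L) is the *weak\* extensibility* of the range of $A^*$ used by Mordukhovich and Wang (2004). Theorem 4.1 therefore contains both Theorem 4.1 of Mordukhovich (2002) and this later refinement.

Identity (4.4) needs no condition such as (L), so it also shows how equality in (4.2) can fail. The following example plays no part in the proof above.

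**EXAMPLE 4.3** Let $h=A$ be a bounded linear surjection of $\ell^1$ onto $\ell^2$, and let $(e_k)$ be the standard basis of $\ell^2$. Take a smooth $\theta:\mathbb R\to\mathbb R$ equal to $1$ near $0$ and to $0$ on $[1,\infty)$. With $a_k:=2^{-k}e_1$ and $r_k:=2^{-k-2}$, put

$$
\psi(z):=\sum_{k\ge2}\theta\big(\|z-a_k\|^2/r_k^2\big)\,\langle e_1,z-a_k\rangle\,\langle e_k,z-a_k\rangle .
$$

The summands have disjoint supports accumulating only at $0$, and their second derivatives are uniformly bounded. So $\psi$ has a Lipschitz gradient, with some constant $\lambda$, and $\nabla\psi(0)=0$.

Every $\varepsilon$-normal $(z^*,-w)$ to $\operatorname{gph}\nabla\psi$ satisfies $\|z^*\|\le\lambda\|w\|+(1+\lambda)\varepsilon$, whence $\partial_M^2\psi(0,0)(0)=\{0\}$. On the other hand, $\nabla^2\psi(a_k)e_k=e_1$ and $e_k\to0$ weakly, so $e_1\in\partial_N^2\psi(0,0)(0)$.

By Grothendieck (1953), every weak\* null sequence $u_k$ in $(\ell^\infty)^*$ is weakly null, and $\langle u_k,f_k\rangle\to0$ for every weakly null sequence $f_k$ in $\ell^\infty$. For $w_k:=A^{**}u_k$ this gives $\|w_k\|^2=\langle u_k,A^*w_k\rangle\to0$. By (4.4), the left-hand side of (4.2) at $\bar x=0$, $\bar y=0$, $u=0$ is therefore $\{0\}$, whereas the right-hand side contains $A^*e_1\ne0$.
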